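# Age of Information for Discrete Time Queues with Adaptive Vacations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of information (AoI) measures how old the freshest delivered update is. In the first come first serve (FCFS) Ber/G/1 queue, deterministic vacations have been observed to minimize average age for a given mean vacation length $v$. We ask what happens when the server may choose each vacation from what it has seen. For a stable queue with finite service variance, we derive an identity for the age added by vacations. For integer $v$, deterministic vacations add $(v-1)/2$ slots. This is optimal for peak age, and is optimal for average age among schedules that ignore the traffic. However, for every $v>1$, an adaptive server achieves a strictly smaller average age. We show that the gain is limited: every causal policy adds at least $v/3-1/2$. When $v$ is large, but small compared with the mean inter-arrival time, the optimal added age is asymptotic to $\kappa v/2$. The constant $\kappa\in[\pi/4,1]$ is explicit and tends to $\pi/4$ in light traffic.

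## I. Introduction

A server that carries status updates may leave an empty queue, to sleep or to do other work. Updates then wait for its return, and the information at the destination grows stale. Age of information (AoI) quantifies this staleness. It was analyzed for FCFS queues in [2], and its distribution was characterized for a wide class of queues in [3].

The effect of vacations on queue length and delay is described by classical decomposition theorems [4], [5]. Average age for the multi-source M/G/1 queue with vacations was derived in [6]. Single buffer systems with vacations were studied in [7], sleep-wake schemes in [8], and the choice of fixed timers for discontinuous reception in [9]. In these works, the length of a vacation is not chosen from the current age. Control of sleep periods for a delay cost was considered in [10], where constant periods are shown to be optimal for Poisson traffic. In [11], age optimal reading of a memory was solved for a reader that is notified of every update. A server on vacation gets no such notice.

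The discrete time Ber/G/1 queue with i.i.d. vacations was analyzed by Tripathi, Talak, and Modiano [1]. They computed its peak age, and observed numerically that deterministic vacations minimize average age for a given mean. A server that starts a vacation, however, knows the age at the destination. *Should its vacations still be of equal length, and how much can it gain if they are not?*

In this work, we first derive an identity for age under adaptive vacations. It proves the observation in [1], and shows that it fails for every mean $v>1$ once the server adapts. We then prove a lower bound for all causal policies, valid at every stable load and for every service distribution with finite variance. Finally, we find the optimal age asymptotically for short vacations, and up to a rounding term for long vacations.

Our coupling with a queue without vacations is in the spirit of [5]. The policy for short vacations is a relative of Keller's square root rule for inspections [12]. The policy for long vacations resembles the waiting rule of [13].

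## II. Age of Information

Time is slotted. A packet arrives at the start of each slot independently with probability $\lambda>0$. Packets are served FCFS, with i.i.d. integer service times $S\ge1$. Throughout, we assume $\rho=\lambda\mathbb E[S]<1$ and $\mathbb E[S^2]<\infty$, and write
$$q=1-\lambda,\qquad \sigma=1-\rho,\qquad L_S(x)=\mathbb E[x^S].$$
If packet $i$, generated at time $Y_i$, is the last one delivered before slot $t$, then the age is $A(t)=t-Y_i$.

Whenever the server is free and finds the queue empty at the start of a slot, it takes a vacation that begins with that slot. The $k$th vacation lasts $V_k\ge1$ slots and cannot be interrupted. A *policy* chooses $V_k$ from the history at the start of the vacation, possibly with independent randomization. A policy is *oblivious* if $(V_k)$ is independent of the initial age, the arrivals, and the service times.

The choice $V_k\equiv1$ is the queue without vacations. We call it the *reference queue*, drive it with the same packets, and denote its age by $A^\circ(t)$. Let $d_i$ be the extra delay of packet $i$ relative to the reference queue. This is also the increase in the $i$th age peak. The peak and average age added by a policy are
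$$\Delta^{\rm p}=\limsup_{M\to\infty}\frac1M\,\mathbb E\sum_{i\le M}d_i,\qquad 
\Delta^{\rm ave}=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\big(A(t)-A^\circ(t)\big).$$

Let $U_k=V_1+\dots+V_k$, with $U_0=0$, and let $N_n=\min\{k:U_k\ge n\}$. For real $v\ge1$, a policy is *$v$-feasible* if
$$\limsup_{n\to\infty}\mathbb E[N_n]/n\le 1/v .$$
For i.i.d. vacations this says $\mathbb E[V]\ge v$. We write $\Delta^*(v)$ for the infimum of $\Delta^{\rm ave}$ over all $v$-feasible policies.

We need the age in the idle slots $0=\tau_0<\tau_1<\cdots$ of the reference queue. Let $a_u=A^\circ(\tau_u)$. Let $\mathcal F_u$ be the history up to $\tau_u$, together with the policy's randomization. With probability $q$, nothing arrives in slot $\tau_u+1$, and $a_{u+1}=a_u+1$. Otherwise a busy period occurs, and $a_{u+1}$ is *reset* to the system time $B$ of its last packet, independently of $\mathcal F_u$.

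Thus $(a_u)$ is a Markov chain. Its stationary law is that of $a=B+G$, where $G$ is independent of $B$ and $\mathbf P[G=j]=\lambda q^j$ for $j\ge0$. We draw the initial age $a_0$ from this law. Two copies of the chain with the same resets agree after the first reset. Hence, for $h$ of polynomial growth,
$$\mathbb E[h(a_{u+j})\mid\mathcal F_u]=\mathbb E[h(a)]+q^j\big(h(a_u+j)-\mathbb E[h(a+j)]\big).\tag{1}$$

A fraction $\sigma$ of the slots are idle. A slot is idle with age $j$ exactly when the latest packet arrived $j$ slots earlier and has left. If $\Theta$ is the stationary system time in the reference queue, then
$$\sigma\,\mathbf P[a=j]=\lambda q^j\,\mathbf P[\Theta\le j]\le \mathbf P[G=j].\tag{2}$$
It is known [14] that $\mathbb E[x^\Theta]=\sigma(1-x)L_S(x)/\big(1-x-\lambda+\lambda L_S(x)\big)$. Substituting in (2) gives
$$\mathbb E[x^a]=\frac{\lambda L_S(qx)}{q(1-x)+\lambda L_S(qx)},\qquad \bar a\triangleq\mathbb E[a]=\frac{q}{\lambda L_S(q)} .\tag{3}$$

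## III. Ber/G/1 Queue with Adaptive Vacations

Consider an arbitrary policy. Let $b_k$ be the age at the start of the $k$th vacation, and define
$$\xi_k=\sigma(b_k-\bar a),\qquad w(x)=1+\lambda\sigma(x-\bar a).$$
Given a horizon $n$, the symbol $\sum_k$ denotes a sum over $k\le N_n$, with the last vacation *cut* so that $\sum_kV_k=n$. The cut policy is again causal.

> **Theorem 1.** Let
> $$J_n=\mathbb E\sum_k\Big[\frac{V_k(V_k-1)}2+\xi_kV_k\Big].\tag{4}$$
> For every policy,
> $$\Delta^{\rm p}\ge\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_k\frac{V_k(V_k-1)}2,\qquad \Delta^{\rm ave}\ge\limsup_{n\to\infty}\frac{J_n}n .$$
> Both are equalities if the vacation lengths are bounded. For oblivious i.i.d. vacations with finite variance,
> $$\Delta^{\rm ave}=\frac{\mathbb E[V^2]}{2\mathbb E[V]}-\frac12 .\tag{5}$$

*Proof.* **1. Delays.** Call the packets that arrive between $\tau_u$ and $\tau_{u+1}$ *batch $u$*. A batch may be empty. We claim that vacation $k$ starts in slot $\tau_{U_{k-1}}$, and that for $U_{k-1}\le u<U_k$ every packet of batch $u$ has extra delay
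$$R_u=U_k-1-u .$$

Suppose vacation $k$ starts as claimed. For $u=U_{k-1}$, the server is free to begin batch $u$ in slot $\tau_u+1+R_u$. The reference queue serves this batch without a break from slot $\tau_u+1$. Our server therefore does the same $R_u$ slots later, and is next free in slot $\tau_{u+1}+R_u$. If $R_u>0$, this slot is $\tau_{u+1}+1+R_{u+1}$, and the argument repeats. If $R_u=0$, it is $\tau_{U_k}$, and the queue is empty. The claim follows by induction.

In particular, $b_k=a_{U_{k-1}}$, and $R_u$ is $\mathcal F_u$-measurable.

**2. Area.** Delaying packet $i$ by $d_i$ slots adds $(Y_i-Y_{i-1})d_i$ to the area under the age curve. The sum of $Y_i-Y_{i-1}$ over batch $u$ is
$$W_u=(\tau_{u+1}-a_{u+1})-(\tau_u-a_u)\ge0 .$$
The increment $\tau_{u+1}-\tau_u$ is independent of $\mathcal F_u$ and has mean $1/\sigma$. By (1), $\mathbb E[W_u\mid\mathcal F_u]=w(a_u)/\sigma$. So $w(a_u)\ge0$, and the expected area added by the cut policy is $J'_n/\sigma$, where
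$$J'_n=\mathbb E\sum_{u<n}w(a_u)R_u .$$

**3. Balance.** For $h$ as in (1), put $H_j(x)=h(x)-q^jh(x+j)$ and $\bar H_j=\mathbb E[H_j(a)]$. The sum $\sum_k[h(a_{U_k})-h(a_{U_{k-1}})]$ equals $h(a_n)-h(a_0)$, which has mean zero. Applying (1) at the bounded stopping times $U_{k-1}$ gives
$$\mathbb E\sum_k\big[H_{V_k}(b_k)-\bar H_{V_k}\big]=0 .\tag{6}$$
For linear $h$, this reads
$$\mathbb E\sum_k(1-q^{V_k})\,\xi_k=0 .\tag{7}$$
By (1), a vacation with $V_k=V$ and $\xi_k=\xi$ contributes to $J'_n$, in conditional mean,
$$\sum_{i<V}(V-1-i)(1+\lambda q^i\xi)=\frac{V(V-1)}2+\xi V-\frac{(1-q^V)\,\xi}{\lambda}.\tag{8}$$
The last term disappears on summing, by (7). Therefore
$$J_n=J_n'=\mathbb E\sum_{u<n}w(a_u)R_u .\tag{9}$$
For the passage from the horizon $n$ to time averages, and for (5), see Appendix A. ∎

Equation (5) is the discrete time counterpart of the single source case of [6]. It replaces the bounds in [1, Appendix B]. The lower bound there is incorrect as printed: for $S\equiv V\equiv1$ and small $\lambda$ it is about $3/\lambda$, while the average age is $1/\lambda$.

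We observe from (9) that the policy only selects inspection times for a Markov chain that it cannot influence. The term $\xi_kV_k$ in (4) rewards long vacations when the destination is fresh.

## IV. Deterministic Vacations

Next, we compare deterministic vacations with all other policies. Let $m=\lfloor v\rfloor$ and
$$\Delta_0(v)=m-\frac{m(m+1)}{2v}.$$
By Theorem 1, i.i.d. vacations on $\{m,m+1\}$ with mean $v$ have $\Delta^{\rm p}=\Delta^{\rm ave}=\Delta_0(v)$. For integer $v$, these vacations are deterministic and $\Delta_0(v)=(v-1)/2$.

> **Theorem 2.** Every $v$-feasible policy has $\Delta^{\rm p}\ge\Delta_0(v)$, and every oblivious $v$-feasible policy has $\Delta^{\rm ave}\ge\Delta_0(v)$. However,
> $$\Delta^*(v)<\Delta_0(v)\qquad\text{for every }v>1 .$$

*Proof.* For integer $V$ we have $(V-m)(V-m-1)\ge0$, that is, $V(V-1)/2\ge mV-m(m+1)/2$. Summing over vacations and using Theorem 1 gives the first claim. For an oblivious policy, $\xi_k$ has mean zero given the vacation sequence. This gives the second claim.

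For the third, take $v'\in(v,m+1)$ and put $r=1/v-1/v'$. Start from i.i.d. vacations on $\{m,m+1\}$ with mean $v'$. Call a vacation *eligible* if its length is at least 2 and $w(b_k)\ge m(m+1)$. The number of eligible vacations per vacation slot is at least
$$\mathbf P[w(a)\ge m(m+1)]\,\min(1,v-1)/(m+1).$$
This is positive because $a$ is unbounded. Choose $v'$ so close to $v$ that $r$ is below this number.

Now split each eligible vacation, with a fixed probability, into a vacation of length 1 and a vacation of the remaining length. Choose the probability so that splits occur at rate $r$. The new policy is causal and $v$-feasible. A split lowers one $R_u$ from a positive value to zero and leaves the others unchanged. By (9),
$$\Delta^{\rm ave}\le\Delta_0(v')-r\,m(m+1)=\Delta_0(v)-\tfrac12r\,m(m+1).\qquad∎$$

We now bound the gain from adapting. Let $\mathcal E$ be an exponential random variable with mean 1, and let $\nu=-\ln q\ge\lambda$. We use two lemmas, proved in Appendices B and C.

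**Lemma 1.** For $0\le c\le\nu$ and every convex function $\varphi$,
$$\mathbb E\big[\varphi\big(1+c\sigma(a-\bar a)\big)\big]\le\mathbb E[\varphi(\mathcal E)].$$
In particular, $1+c\sigma(a-\bar a)\ge0$ almost surely.

**Lemma 2.** For $z\ge0$, $y>0$, and $0\le\sigma\le1$, define
$$C(z,y)=\sqrt{y^2+2(z-1)(y-1+e^{-y})},\qquad \Phi_y(z)=\int_0^ye^{-s}\sqrt{z+\sigma s}\,ds .$$
Then $C(z,y)\ge\sqrt{2/3}\;y+\Phi_y(z)-\mathbb E[\Phi_y(\mathcal E)]$.

> **Theorem 3.** For every $v\ge1$,
> $$\Delta^*(v)\ge\frac v3-\frac12,\qquad\text{and}\qquad \Delta^*(v)\ge\big(1-e(1-\rho)\big)\,\Delta_0(v).$$

*Proof.* Fix a $v$-feasible policy. Put $y_k=\nu V_k$, $z(x)=1+\nu\sigma(x-\bar a)$, and $z_k=z(b_k)$. Then $q^{V_k}=e^{-y_k}$, and $z_k\ge0$ by Lemma 1. From (4) and (7),
$$\nu^2(2J_n+n)=\mathbb E\sum_k\big[y_k^2+2(z_k-1)y_k\big]=\mathbb E\sum_kC(z_k,y_k)^2 .\tag{10}$$

Apply (6) to $h(x)=\int_0^\infty e^{-s}\sqrt{z(x)+\sigma s}\,ds$. For this function, $H_j(x)=\Phi_{\nu j}(z(x))$. Since $\Phi_y$ is concave, Lemma 1 gives $\bar H_j\ge\mathbb E[\Phi_{\nu j}(\mathcal E)]$. So Lemma 2 yields
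$$C(z_k,y_k)\ge\sqrt{2/3}\;y_k+H_{V_k}(b_k)-\bar H_{V_k}.$$
Summing and using (6), we get $\mathbb E\sum_kC(z_k,y_k)\ge\sqrt{2/3}\,\nu n$. The Cauchy–Schwarz inequality and (10) now give
$$(2J_n+n)\,\mathbb E[N_n]\ge\tfrac23n^2 .$$
The first bound follows from feasibility and Theorem 1.

For the second, (3), Jensen's inequality, and $\mathbb E[S]<1/\lambda$ give
$$\lambda\bar a\le q^{1-1/\lambda}=(1+\lambda/q)^{q/\lambda}\le e .$$
Hence $w(a_u)\ge\max(0,1-e\sigma)$. Substitute this in (9), and bound $\sum_uR_u=\sum_kV_k(V_k-1)/2$ as in Theorem 2. ∎

We observe that, for integer $v$, adapting saves at most $v/6$ slots. The relative saving vanishes in heavy traffic, uniformly in $v$ and in the service distribution.

Some discretization term is needed in the first bound. Take $S\equiv1$, and let $V_k=2$ if $b_k=1$ and $V_k=1$ otherwise. A fraction $\lambda$ of the vacations start at age 1, so $v=1+\lambda$. By (9), $\Delta^{\rm ave}=(1-q^2)\Delta_0(v)$, which is a vanishing fraction of $\Delta_0(v)$ as $\lambda\to0$.

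## V. Short Vacations

Consider vacations that are short compared with the mean inter-arrival time $1/\lambda$. The optimal age is then governed by
$$\kappa=\Big(\mathbb E\sqrt{1+\lambda(1-\rho)(a-\bar a)}\Big)^2,$$
where the law of $a$ is given by (3).

> **Theorem 4.** We have $\pi/4\le\kappa\le1$, and $\kappa\to\pi/4$ as $\rho\to0$. For every $v\ge1$,
> $$\Delta^*(v)\ge\frac{\kappa v}2\big(1-\sqrt{8\lambda v}\big)-\frac12 .$$
> If $\epsilon=(2\lambda v)^{2/3}\le1/3$, then the policy
> $$V_k=\Big\lceil\frac{\theta v}{\sqrt{w(b_k)+\epsilon}}\Big\rceil,\qquad\theta=\sqrt\kappa\,\frac{1+\epsilon}{1-\epsilon},\tag{11}$$
> is $v$-feasible and has $\Delta^{\rm ave}\le\theta^2v/2$. In particular, $\Delta^*(v)\sim\kappa v/2$ as $v\to\infty$ and $\lambda v\to0$, uniformly in the service distribution.

*Proof.* **1. The constant.** Since $\mathbb E[w(a)]=1$, we have $\kappa\le1$. Lemma 1 with $c=\lambda$ gives $\sqrt\kappa\ge\mathbb E\sqrt{\mathcal E}=\sqrt\pi/2$.

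Next, $L_S(q)\ge1-\rho$, so (3) gives $\lambda\mathbb E[B]=\lambda\bar a-q\le\rho/\sigma$. As $\rho\to0$, also $\lambda\to0$, and $\lambda G$ converges in law to $\mathcal E$. Hence so does $w(a)$. The variables $\sqrt{w(a)}$ have second moment 1, so their means converge, and $\kappa\to\pi/4$.

**2. Lower bound.** Let $\ell=\lceil\sqrt{v/(2\lambda)}\rceil$, and let $n$ be a multiple of $\ell$. By (9),
$$2J_n+n=\mathbb E\sum_{u<n}w(a_u)(2R_u+1).$$
Divide $\{0,\dots,n-1\}$ into cells of length $\ell$, and split the intervals $[U_{k-1},U_k)$ at the cell boundaries. This can only lower $R_u$, and leaves at most $N_n+n/\ell$ pieces. A piece of length $L$ contributes at least $\underline wL^2$, where $\underline w$ is the minimum of $w(a_u)$ over its cell.

With probability $q^{\ell-1}$, independently of its first value, a cell has no reset after its first index. The first value is then the minimum. Thus $\mathbb E\sqrt{\underline w}\ge q^{\ell-1}\sqrt\kappa$. By the Cauchy–Schwarz inequality,
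$$(2J_n+n)\big(\mathbb E[N_n]+n/\ell\big)\ge\Big(\mathbb E\sum_{\rm pieces}L\sqrt{\underline w}\Big)^2\ge n^2q^{2(\ell-1)}\kappa .$$
Every $v$-feasible policy therefore satisfies
$$2\Delta^{\rm ave}+1\ge\kappa v\big(1-2\lambda(\ell-1)-v/\ell\big)\ge\kappa v\big(1-\sqrt{8\lambda v}\big).$$

**3. Upper bound.** Write $w_k=w(b_k)$. Since $\theta\le2$, policy (11) has $\lambda(V_k-1)\le2\lambda v/\sqrt\epsilon=\epsilon$. For $i<V_k$, the conditional probability of no reset in the $i$ steps after $U_{k-1}$ is $q^i\ge1-\epsilon$. Without a reset, $w$ does not decrease. Hence
$$(1-\epsilon)\,\mathbb E\sum_kV_k\sqrt{w_k+\epsilon}\le n\,\mathbb E\sqrt{w(a)+\epsilon}.$$
The function $\sqrt{x+\epsilon}-\sqrt x$ is convex and at most $\epsilon/(2\sqrt x)$. By Lemma 1,
$$\mathbb E\sqrt{w(a)+\epsilon}\le\sqrt\kappa+\epsilon\sqrt\pi/2\le(1+\epsilon)\sqrt\kappa .$$
It follows that
$$\mathbb E\sum_kV_k\sqrt{w_k+\epsilon}\le\theta n .\tag{12}$$
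Every term of (12) but the last is at least $\theta v$. So $\mathbb E[N_n]\le n/v+1$, and the policy is feasible.

In (8), we have $1+\lambda q^i\xi_k=q^iw_k+1-q^i\le w_k+\epsilon$. So vacation $k$ contributes at most
$$\tfrac12(w_k+\epsilon)V_k(V_k-1)\le\tfrac12\theta v\,V_k\sqrt{w_k+\epsilon}.$$
By (12), $J_n\le\theta^2vn/2$. The vacations are bounded, so Theorem 1 completes the proof. ∎

We observe that under (11) the vacations shrink for as long as the server keeps returning to an empty queue. In the limit of Theorem 4 with $\rho\to0$, this removes a fraction $1-\pi/4\approx21.5\%$ of the age added by deterministic vacations. No causal policy removes more in that limit.

## VI. Long Vacations

Finally, consider $v\to\infty$ with $\lambda$ and the service distribution fixed. Let $\beta=(1-\rho)^2\,\mathrm{Var}(a)$. For example, $\beta=q^3/\lambda^2$ when $S\equiv1$.

> **Theorem 5.** For fixed $\lambda$ and $S$, as $v\to\infty$,
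> $$\frac{v-1}2-\frac{\beta+o(1)}{2v}\;\le\;\Delta^*(v)\;\le\;\frac{v-1}2-\frac{\beta-1/4-o(1)}{2v}.$$

*Proof.* **1. Lower bound.** Drop the index $k$, and write $Q=q^V$ and $P=1-Q$. Equation (6) with $h(x)=\sigma^2(x-\bar a)^2$ gives
$$\mathbb E\sum_k\big[P(\xi^2-\beta)-2\sigma QV\xi\big]=0 .\tag{13}$$
Add (13), and $-2v$ times (7), to $2J_n+n=\mathbb E\sum_k[V^2+2\xi V]$. The summand becomes
$$V^2-P\beta+P\xi^2+2\xi\big[P(V-v)+\rho QV\big].$$
Its minimum over real $\xi$ is
$$2vV-v^2-P\beta+Q\big[(v-\sigma V)^2-\rho^2V^2/P\big].$$
Since $P\ge\lambda$, the last bracket can be negative only if $V>v\sqrt\lambda$. So the last term is at least $-\eta_v$, where $\eta_v=\sup_{V>v\sqrt\lambda}V^2q^V/\lambda\to0$. Thus
$$2J_n+n\ge2vn-(v^2+\beta+\eta_v)\,\mathbb E[N_n].$$
Feasibility and Theorem 1 give the lower bound.

**2. Upper bound.** Put $v'=v+v^{-2}$. Let $V_k$ be $v'-\min(\xi_k,v/2)$, rounded at random, without bias, to an adjacent integer. Then $v/2-1\le V_k\le v+\bar a+2$.

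Write $x_n\approx x_n'$ if $\limsup_n|x_n-x_n'|/n$ is exponentially small in $v$. For $g\ge0$ we have $\mathbb E\sum_kg(b_k)\le n\,\mathbb E[g(a)]$, and $a$ has a geometric tail by (2). Hence, up to $\approx$, we may discard terms that carry a factor $q^{V_k}$ or are restricted to $\{\xi_k>v/2\}$. We may also ignore the cut, whose effect has mean bounded in $n$.

Equations (7) and (13) now give $\mathbb E\sum_k\xi_k\approx0$ and $\mathbb E\sum_k\xi_k^2\approx\beta\,\mathbb E[N_n]$. The first implies $n=\mathbb E\sum_kV_k\approx v'\,\mathbb E[N_n]$. So the policy is $v$-feasible for large $v$.

Rounding has variance at most $1/4$. When $\xi\le v/2$, the mean of $V^2+2\xi V$ over the rounding is therefore at most $v'^2-\xi^2+1/4$. By Theorem 1,
$$2\Delta^{\rm ave}+1\le v-\frac{\beta-1/4}{v}+O(v^{-2}).\qquad∎$$

We observe that the square root rule gives way to a linear one. The server shortens its vacation by $1-\rho$ slots for each slot of age above $\bar a$. The saving is at most of order $1/v$, and the gap of $1/4$ between the two bounds comes from rounding to whole slots.

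## VII. Conclusion

We analyzed the stable FCFS Ber/G/1 queue, with finite service variance, in which the server chooses its vacations subject to a mean length $v$. Deterministic vacations, or their two-point version for non-integer $v$, are optimal for peak age. They are also optimal for average age among oblivious policies. Among all causal policies they are never optimal for average age when $v>1$. We obtained the exact asymptotic gain for short vacations, and the gain up to rounding for long vacations.

One constant is left open. Let $c^*$ be the largest $c$ such that $\Delta^*(v)\ge(cv-1)/2$ for all $\lambda$, $S$, and $v$. Theorems 3 and 4 show that $2/3\le c^*\le\pi/4$. We have not determined $c^*$.

## Appendix

### A. Time Averages in Theorem 1

Let $\mathcal A(T)=\sum_{t<T}(A(t)-A^\circ(t))$. This is nondecreasing in $T$ and at most $T(T+a_0)$.

The sequence $(\tau_n)$ is a random walk independent of $a_0$. Its steps have mean $1/\sigma$, and they have finite variance because $\mathbb E[S^2]<\infty$. Hence $(\tau_n-n/\sigma)^2/n$ is uniformly integrable. For small $\epsilon>0$, it follows that
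$$\mathbb E\big[(n^2+\tau_n^2)\,\mathbb 1\{|\tau_n-n/\sigma|>\epsilon n\}\big]=o(n).\tag{14}$$
Up to $o(n)$, the mean of $\mathcal A(\tau_n)$ therefore lies between the means of $\mathcal A(\lfloor n/\sigma-\epsilon n\rfloor)$ and $\mathcal A(\lceil n/\sigma+\epsilon n\rceil)$. Letting $\epsilon\to0$ gives
$$\Delta^{\rm ave}=\sigma\limsup_n\mathbb E[\mathcal A(\tau_n)]/n .$$

Cutting the last vacation does not increase any delay. Under the cut policy, all batches $u<n$ are delivered before $\tau_n$. So $\mathbb E[\mathcal A(\tau_n)]\ge J_n/\sigma$.

Conversely, $\mathcal A(\tau_n)\le\sum_{u<n}W_uR_u$, with the uncut values of $R_u$. If $V_k\le\ell$ for all $k$, cutting changes at most the last $\ell$ of these values, each by at most $\ell$. Then $\mathbb E[\mathcal A(\tau_n)]\le(J_n+\ell^2)/\sigma$, which gives equality.

For oblivious i.i.d. vacations, $R_u$ is independent of $W_u$. With or without the cut, $\sum_{u<n}R_u$ lies between the sums of $V_k(V_k-1)/2$ over $k<N_n$ and over $k\le N_n$, taken with uncut lengths. The renewal reward theorem gives (5).

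For peak age, let $M_n$ be the number of packets in batches $u<n$. This is a random walk whose steps have mean $\lambda/\sigma$ and finite variance, so it satisfies the analogue of (14). The size of batch $u$ is independent of $\mathcal F_u$. Hence, under the cut policy,
$$\mathbb E\sum_{i\le M_n}d_i=\frac\lambda\sigma\,\mathbb E\sum_{u<n}R_u=\frac\lambda\sigma\,\mathbb E\sum_k\frac{V_k(V_k-1)}2 .$$
The cut delays are at most $n$, so the event $|M_n-\lambda n/\sigma|>\epsilon n$ contributes $o(n)$. The same comparison now gives the bound on $\Delta^{\rm p}$, with equality for bounded vacations.

### B. Proof of Lemma 1

Let $\bar g=\mathbb E[G]$. We first show that, for every real $t$,
$$\mathbb E\big(\sigma(a-\bar a)-t\big)^+\le\mathbb E\big(G-\bar g-t\big)^+ .\tag{15}$$
Put $x=\bar a+t/\sigma$ and $x'=\bar g+t$.

If $x\ge x'$, then (2) gives $\sigma\mathbb E(a-x)^+\le\mathbb E(G-x')^+$, which is (15).

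If $x<x'$, then $a\ge G$ gives $\sigma\mathbb E(x-a)^+\le\mathbb E(x'-G)^+$. Subtracting $t$ from both sides gives (15).

Both variables in (15) have mean zero, so $\sigma(a-\bar a)$ is below $G-\bar g$ in the convex order.

Now realize $G$ as $\lfloor\mathcal E/\nu\rfloor$. By the memoryless property, $\mathbb E[\mathcal E\mid G]=1+\nu(G-\bar g)$. Jensen's inequality proves the lemma for $c=\nu$. Scaling a centered variable by $c/\nu\le1$ only lowers it in the convex order. Nonnegativity follows by taking $\varphi(x)=(-x)^+$.

### C. Proof of Lemma 2

Let $g(x)=\mathbb E\sqrt{\mathcal E+x}$ and $\gamma=g(0)=\sqrt\pi/2$. Write
$$r=e^{-y},\qquad p=1-r,\qquad f=y-p,\qquad K=y^2/2-f .$$
Then $K'=f$, $f'=p$, and $C^2=2K+2fz$. Both sides of the lemma vanish as $y\to0$. It is therefore enough to prove that
$$\partial_yC-r\big(\sqrt{z+x}-g(x)\big)\ge\sqrt{2/3}\qquad\text{for }0\le x\le y,\tag{16}$$
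and then integrate with $x=\sigma y$.

**1. A bound on $\partial_yC$.** We have $f\le y^2/2$, $K\le y^3/6$, and $p^2/r=2\cosh y-2\ge y^2$. Concavity of $p$ gives $f\ge yp/2$. It follows that
$$p^2\ge2rf,\qquad (2f^2-3Kp)'=fp-3Kr\ge0 .$$
The second inequality gives $K\le2f^2/(3p)$. With $\zeta=pz/(2f)$, we obtain
$$\partial_yC=\frac{f+pz}{\sqrt{2K+2fz}}\ge\sqrt p\;\frac{\zeta+1/2}{\sqrt{\zeta+1/3}} .$$
Put $D=\sqrt{\zeta+1}-\sqrt{\zeta+1/3}\in(0,1/\sqrt3)$. Then $6\sqrt{\zeta+1/3}=(2-3D^2)/D$, and so
$$\sqrt{\zeta+1}-\frac{\zeta+1/2}{\sqrt{\zeta+1/3}}=\frac{D(1-3D^2)}{2-3D^2}.$$
The right side is largest at $3D^2=(5-\sqrt{17})/2$, where it equals $0.1374\ldots$. Let $\delta=0.138$. Since $p\zeta\ge rz$, we conclude that
$$\partial_yC\ge\sqrt{p+rz}-\delta\sqrt p .\tag{17}$$

**2. Reduction to the endpoints.** At a critical point $x>0$ of $\sqrt{z+x}-g(x)$, we have $(z+x)^{-1/2}=\mathbb E[(\mathcal E+x)^{-1/2}]$. The second derivative there is
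$$\tfrac14\Big(\mathbb E[(\mathcal E+x)^{-3/2}]-(z+x)^{-3/2}\Big),$$
which is positive by Jensen's inequality. So there is no interior maximum, and we need only check (16) at $x=0$ and $x=y$.

**3. The case $x=0$.** Concavity gives $\sqrt{p+rz}\ge p+r\sqrt z$. By (17), the left side of (16) is at least
$$\gamma+(1-\gamma)p-\delta\sqrt p\;\ge\;\gamma-\frac{\delta^2}{4(1-\gamma)}>0.84 .$$

**4. The case $x=y$.** Since $p+rz\le y+z$, the function $\sqrt{p+rz}-r\sqrt{z+y}$ is nondecreasing in $z$. It is therefore at least $\sqrt p-r\sqrt y$. Integration by parts gives
$$r\big(g(y)-\sqrt y\big)=\gamma-\int_0^y\frac{e^{-s}}{2\sqrt s}\,ds .$$
Substitute $t=\sqrt{1-e^{-s}}$. The trapezoid bound $1-e^{-s}\le s(1+e^{-s})/2$ says that $t^2/s\le1-t^2/2$. Thus $t/\sqrt s\le1-t^2/4$, and
$$\int_0^y\frac{e^{-s}}{2\sqrt s}\,ds=\int_0^{\sqrt p}\frac t{\sqrt s}\,dt\le\sqrt p-\frac{p^{3/2}}{12}.$$
By (17), the left side of (16) is at least
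$$\gamma-\delta\sqrt p+\frac{p^{3/2}}{12}\;\ge\;\gamma-\frac43\,\delta^{3/2}>0.817 .$$
Since $\sqrt{2/3}<0.817$, both cases give (16). ∎
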